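# Failure of the Damped Newton Method for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's global convergence theorem for successive quadratic programming assumes that the matrices in the subproblems are bounded. We show that this assumption cannot be dropped for the Newton choice, the Hessian of the Lagrangian at the latest multipliers. Our example has four variables, a uniformly convex quadratic objective, four convex polynomial constraints of degree at most four, and a compact feasible set with a Slater point. Started with zero multipliers anywhere in an open set, the method converges to an infeasible point. This happens for every sequence of penalty parameters $r_k\ge1$, both with the exact line search and with Armijo's halving rule. We also prove a matching positive result for $C^2$ convex programs with a uniformly convex objective, a compact feasible set, and a Slater point. Han's stepsize procedure converges for every sufficiently large fixed penalty parameter if, at every $x$, the inequalities $g_i(x)+\nabla g_i(x)^Td+\gamma d^T\nabla^2g_i(x)d<0$ are consistent with $\gamma=1/4$. No smaller constant suffices. In particular, four is the least polynomial degree of the constraints at which this procedure can fail.

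**Key Words.** Nonlinear programming, Newton method, global convergence, exact penalty function, counterexample.

## 1. Introduction

We study the convex program

$$\min f(x),\qquad\text{s.t. } g(x)\le0, \tag{1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$. At a point $x$, successive quadratic programming obtains a direction from the subproblem $Q(x,H)$,

$$\min_p\ \nabla f(x)^Tp+\tfrac12p^THp,\qquad\text{s.t. } g(x)+\nabla g(x)^Tp\le0. \tag{2}$$

Han (Ref. 1) chose the stepsize by a line search on the exact penalty function

$$\theta_r(x)=f(x)+rV(x),\qquad V(x)=\sum_{i}\max\{0,g_i(x)\},$$

and presented the result as a constrained counterpart of the damped Newton method. His Theorem 3.3 and Corollary 3.1 assume that $f$ is strictly convex and bounded below, that the constraints are convex, and that the feasible set is compact and has a Slater point. They give convergence from any starting point for all large $r$, provided that the matrices $H_k$ are bounded and uniformly positive definite.

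The Newton method itself (Refs. 2–3) takes for $H_k$ the Hessian of the Lagrangian at the multipliers of the preceding subproblem. If $f$ is uniformly convex, these matrices are uniformly positive definite. An upper bound is less clear, because Han bounds the multipliers in terms of the matrices, and here the matrices depend on the multipliers. Without constraints the difficulty does not arise, and the damped Newton method converges for every uniformly convex $C^2$ function.

We show that with constraints it can converge to an infeasible point, however large the penalty parameters are. We also determine how much of the curvature of the constraints must be taken into account to exclude this. For $\gamma\ge0$, let

$$S_\gamma(x)=\{d:\ g_i(x)+\nabla g_i(x)^Td+\gamma\,d^T\nabla^2g_i(x)d<0,\ i=1,\dots,m\}. \tag{3}$$

The regularity condition of Ref. 1 is $S_0(x)\ne\emptyset$. For the Newton method, the condition that $S_\gamma(x)\neq\emptyset$ for all $x$ guarantees convergence precisely when $\gamma\ge1/4$.

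Earlier examples of failure have other causes. The cycles of Chamberlain (Ref. 4) occur in a quasi-Newton method whose penalty weights may decrease. The example of Wächter and Biegler (Ref. 5) concerns interior point methods and has a nonlinear equality constraint; see Ref. 6 for a general study of such behavior. Closest in spirit are the examples of Mascarenhas (Ref. 7) and of Jarre and Toint (Ref. 8), in which the unconstrained Newton method with a line search approaches a nonstationary point. The functions in Ref. 8 are strictly convex, but their Hessians are not uniformly positive definite. In our example $H_k\succeq I$, and every subproblem is strictly feasible, also at the limit point.

Convergence can be secured by changing the subproblem, as in Burke and Han (Ref. 9) or Fukushima, Luo, and Tseng (Ref. 10). The latter authors use constraint models with scaled quadratic terms, similar to those in (3). Here (3) enters only the analysis. We know of no earlier example of failure for the unmodified method on this class of problems.

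Section 2 describes the algorithm, Section 3 the example, and Section 4 the convergence theorems. Section 5 contains some comments. Throughout, $\|\cdot\|$ is the Euclidean norm, and $A\succeq A'$ means that $A-A'$ is positive semidefinite.

## 2. Algorithm

All problems in this paper satisfy the following assumption.

**Assumption 2.1.** The functions $f$ and $g_i$ are twice continuously differentiable, and:

(i) $\nabla^2f(x)\succeq\alpha I$ for some $\alpha>0$ and all $x$;

(ii) the $g_i$ are convex;

(iii) the set $X=\{x:g(x)\le0\}$ is compact, and $g(\hat x)<0$ for some $\hat x$.

Problem (1) then has a unique Kuhn–Tucker point, which is its solution. By convexity, $\hat x-x\in S_0(x)$ for every $x$. Hence every subproblem below has a unique solution.

**Algorithm.** Choose $x^0\in R^n$ and $u^{-1}\ge0$ in $R^m$. For $k=0,1,\dots$, perform these steps.

*Step 1.* Set

$$H_k=\nabla^2f(x^k)+\sum_iu_i^{k-1}\nabla^2g_i(x^k). \tag{4}$$

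*Step 2.* Compute a Kuhn–Tucker pair $(p^k,u^k)$ of $Q(x^k,H_k)$. If $p^k=0$, stop; $x^k$ solves (1).

*Step 3.* Choose a stepsize $\lambda_k$ and set $x^{k+1}=x^k+\lambda_kp^k$. □

Fix $\delta>0$. We consider three stepsize rules.

**(H)** This is the rule of Ref. 1. A number $r>0$ and a summable sequence $\epsilon_k\ge0$ are given, and $\lambda_k\in[0,\delta]$ satisfies

$$\theta_r(x^{k+1})\le\min_{0\le\lambda\le\delta}\theta_r(x^k+\lambda p^k)+\epsilon_k.$$

**(E)** The stepsize minimizes $\theta_{r_k}(x^k+\lambda p^k)$ over $[0,\delta]$.

**(A)** A number $\sigma\in(0,1)$ is given, and $\lambda_k$ is the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with

$$\theta_{r_k}(x^k+\lambda p^k)\le\theta_{r_k}(x^k)+\sigma\lambda\,[\nabla f(x^k)^Tp^k-r_kV(x^k)]. \tag{5}$$

**Remark 2.1.** In (E) and (A), the parameter $r_k$ may depend on everything computed so far. In particular, it may be chosen nondecreasing and larger than $\|u^k\|_\infty$. With constant $r_k$, rule (E) is a special case of (H) for any tolerances $\epsilon_k$.

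**Remark 2.2.** Multiplying $g$ by a positive constant, and dividing the multipliers and penalty parameters by it, does not change the iterates. Thus an example that fails for all $r_k\ge B$ gives one that fails for all $r_k\ge1$.

## 3. Failure of Global Convergence

Let $h:R\to R$ be a convex $C^2$ function such that

$$h(0)=h'(0)=0,\qquad 1<K:=h''(0)<2,\qquad h(2)<1. \tag{6}$$

Put $c=3(K+1)/(K-1)$. One such function is $h(z)=[(z-1)^4+4z-1]/9$, for which $K=4/3$ and $c=21$.

Write $x=(t,s,y_+,y_-)\in R^4$ and $z_\pm=2-2t\pm s$. With a large parameter $B$, our problem is

$$\begin{aligned}
\min\ f(x)&=\tfrac12[(t-1)^2+(s-c)^2+y_+^2+y_-^2],\\
\text{s.t. } g_1(x)&=t\le0,\\
g_2(x)&=t-\tfrac12+\tfrac12B(y_+-y_-)^2\le0,\\
g_\pm(x)&=h(z_\pm)\pm s-1+\tfrac12y_\pm^2\le0.
\end{aligned} \tag{7}$$

Assumption 2.1 holds. Indeed, $(t,0,0,0)$ is a Slater point for small $t<0$. Since $h\ge0$, feasible points satisfy $|s|\le1$, $|y_\pm|\le2$, and $h(z_\pm)\le2$. The last inequality bounds $t$ from below.

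The mechanism is as follows. Near the infeasible point $(1,0,0,0)$, the constraints $g_+$ and $g_-$ are active in the subproblems by turns, and their multipliers grow. The matrix $H_k$ always lacks the curvature of the constraint that is about to become active, so the direction is long in the corresponding variable $y_\pm$. The constraint $g_2$ is never active in a subproblem, but it forces the line search to shorten such a direction.

A *state* is a triple $(x,e,w)$, where $e=\pm1$ and $w\ge0$. It represents an iterate $x$ whose preceding multiplier vector has $u_2=u_e=0$ and $u_{-e}=w$. The value of $u_1$ does not affect (4). We write

$$a=y_e,\qquad b=y_{-e},\qquad D=a-b,\qquad q=wa^2,\qquad \Phi(q)=\frac{Kq}{1+Kq}.$$

For $0<\rho\le1/10$, we call the state *admissible* if

$$0<b\le a,\qquad q\le1,\qquad \Psi(x):=|t-1|+|s|+a+b+\tfrac12BD^2<\rho.$$

In the next lemma, $o(1)$ denotes a quantity that tends to zero with $\rho$, uniformly in $B$ and in the admissible state.

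**Lemma 3.1.** Let $\rho$ be sufficiently small. At every admissible state, the linear system

$$\begin{aligned}
(1+h'(z_e))\,\pi&=1-h(z_e)-es-2th'(z_e)+(w'+\tfrac12)a^2,\\
(1+h'(z_e))\,w'&=e(c-s)-\pi+wh''(z_{-e})(2t-\pi)
\end{aligned} \tag{8}$$

has a unique solution $(\pi,w')$, and

$$w'a^2=\Phi(q)+o(1),\qquad \pi=1+\Phi(q)+o(1). \tag{9}$$

If $w'\ge2$, the subproblem has a unique Kuhn–Tucker pair. Its multipliers satisfy $u_e=w'$ and $u_2=u_{-e}=0$, and its direction has the components

$$p_t=-t,\qquad p_s=e\pi,\qquad p_a=-(1+w')a,\qquad p_b=-b/(1+w).$$

**Proof.** We have $t=1+o(1)$, while $s$, $z_\pm$, $a$, and $b$ are $o(1)$. Eliminating $\pi$ from (8) gives

$$(1+Kq+o(1))\,w'=(K+o(1))\,w+ec-1+o(1).$$

This proves unique solvability, the estimates (9), and $w'=O(1+w)$. Since $q\le1$, we also have $0<\pi<2$ and $2t-\pi\ge1/4$ for small $\rho$.

Now let $w'\ge2$, and put $P=p_b-p_a$. From $0<b\le a$ we obtain

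$$2a\le w'a\le P\le(1+w')a. \tag{10}$$

The quadratic form of (4) is

$$p^THp=\|p\|^2+w\,[h''(z_{-e})(2p_t+ep_s)^2+p_b^2].$$

At the stated direction, the linearization of $g_1$ vanishes, and so does that of $g_e$, by the first equation of (8). The linearization of $g_{-e}$ equals $-1-\pi+o(1)<0$. That of $g_2$ equals $-\frac12+BD(D/2-P)$, which is negative because $0\le D\le a\le P/2$.

The formulas for $p_a$ and $p_b$ are the stationarity conditions in those variables, and the second equation of (8) is stationarity in $s$. Stationarity in $t$ holds with

$$u_1=1+2wh''(z_{-e})(2t-\pi)+2w'h'(z_e)\ge1+w/2-o(1)(1+w)>0.$$

Thus all Kuhn–Tucker conditions hold. The pair is unique because $H$ is positive definite and $\nabla g_1$, $\nabla g_e$ are linearly independent. □

After a step of size $\lambda$, the new state is $(x+\lambda p,-e,w')$. The two variables $y_\pm$ exchange roles, so the new value of $D$ is

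$$D'=\lambda P-D.$$

**Lemma 3.2.** Fix a sufficiently small $\rho$ and any $P_0>0$, and let $B$ be sufficiently large. Consider an admissible state with $w'\ge2$ and $P\ge P_0$, and a penalty parameter $r\ge B$. Then each of the rules (E) and (A) gives a positive stepsize for which

$$\frac1{3BP}\le D'\le D+\frac5{BP}. \tag{11}$$

Under (E), moreover, $D'\le5/(BP)$. The required size of $B$ does not depend on $\sigma$.

**Proof.** Consider the quadratic function

$$\varphi(\lambda)=(f+rg_1+rg_2)(x+\lambda p).$$

We have $\theta_r(x+\lambda p)\ge\varphi(\lambda)$, with equality at points where $t>1/2$ and $g_\pm<0$. For small $\rho$, these include all points with $|t-1|+|s|+|y_+|+|y_-|\le2\rho$. Direct computation gives

$$\frac{\varphi(\lambda)-\varphi(0)}r=-\lambda\Big(2t+BDP-\frac{\nabla f^Tp}r\Big)+\frac{\lambda^2}2\Big(BP^2+\frac{\|p\|^2}r\Big).$$

For $0\le\sigma<1$, set

$$\Lambda_\sigma=\frac{2t+BDP-\sigma V(x)-(1-\sigma)\nabla f^Tp/r}{BP^2+\|p\|^2/r}.$$

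Then $\Lambda_0$ minimizes $\varphi$. With $\varphi$ in place of $\theta_r$, a number $\lambda>0$ passes the test (5) exactly when $\lambda\le2\Lambda_\sigma$.

By (9), (10), and $P\ge P_0$, we have $\nabla f^Tp=O(1)$, $\|p\|=O(P)$, and $DP=O(1)$. The constants do not depend on the state, $B$, $r$, or $\sigma$. Since $r\ge B$, it follows that

$$\Lambda_\sigma P=D+\frac{\vartheta}{BP},\qquad \vartheta=2t-\sigma V(x)+O(1/B).$$

Here $V(x)=2t-\frac12+\frac12BD^2$, so $2t-\sigma V(x)$ lies between $\frac12-\rho$ and $2+2\rho$. Thus $1/3\le\vartheta\le5/2$ for large $B$.

Admissibility gives $D\le(2\rho/B)^{1/2}$. Hence $\Lambda_\sigma$ and $\Lambda_\sigma\|p\|$ tend to zero uniformly as $B\to\infty$. For large $B$, therefore, $2\Lambda_\sigma<\min\{1,\delta\}$, and $\theta_r(x+\lambda p)=\varphi(\lambda)$ on $[0,2\Lambda_\sigma]$. Since $\theta_r\ge\varphi$ on the rest of the line, rule (E) gives $\lambda=\Lambda_0$, and rule (A) gives $\Lambda_\sigma<\lambda\le2\Lambda_\sigma$. The assertions follow. □

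We can now prove the main result.

**Theorem 3.1.** Let $h$ satisfy (6). For every sufficiently large $B$, there is a nonempty open set $U\subset R^4$ with the following property. Apply the algorithm to (7) with $x^0\in U$, $u^{-1}=0$, and arbitrary $r_k\ge B$. Use either rule (E) throughout or rule (A) throughout, with any $\sigma\in(0,1)$. Then the algorithm does not terminate, $\|u^k\|\to\infty$, and $x^k$ converges to a point $\bar x$ with $g_1(\bar x)\ge9/10$.

**Proof.** Put

$$q_*=1-1/K,\qquad J=[0.99q_*,\,1.01q_*]\subset(0,1).$$

The function $\Phi$ is increasing, and $\Phi(q)-q$ has the sign of $q_*-q$ for $q>0$. Hence $\Phi$ maps $J$ into its interior. By (9) and (10), we can fix $\rho$ and $0<\tau\le1/400$ so small that both lemmas apply and every admissible state with $q\in J$ satisfies

$$w'\ge2,\qquad P\ge7,\qquad aP\in J,\qquad \chi^2w'a^2\in J\quad\text{for all }\chi\in[1-4\tau,1]. \tag{12}$$

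We shall see that the state at iteration $k$ is $(x^k,(-1)^k,w_{k-1})$, with $w_{-1}=0$. Its associated quantities are denoted by $a_k,b_k,D_k,q_k,P_k$.

*Part 1. The iteration reaches a state with $q\in J$.* Let $x^\circ=(1,0,y,y)$, with $0<y<\rho/3$. If the point is held fixed at $x^\circ$, then (8) gives the recursion

$$w_k^\circ=\frac{K(1-y^2/2)\,w_{k-1}^\circ+(-1)^kc-1-y^2/2}{1+y^2+Ky^2w_{k-1}^\circ},\qquad w_{-1}^\circ=0.$$

For $y=0$, its solution is

$$w_k^\circ=[2K^{k+1}+3(-1)^k+1]/(K-1),$$

which exceeds $2$ for all $k\ge0$ and tends to infinity.

While $y^2w_{k-1}^\circ\le0.99q_*$, the denominator in the recursion is at most $K-0.01(K-1)+y^2$. Hence there are constants $\bar w>2$ and $\Gamma>1$, independent of small $y$, such that

$$w_k^\circ\ge\Gamma w_{k-1}^\circ\qquad\text{if }\ \bar w\le w_{k-1}^\circ\le0.99q_*/y^2.$$

By continuity in $y$, for small $y>0$ the sequence stays above $2$ until it passes $\bar w$. It then increases geometrically until the first index $T$ with $y^2w_{T-1}^\circ>0.99q_*$. The recursion also gives

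$$y^2w_{T-1}^\circ\le\Phi(0.99q_*)+cy^2<q_*$$

for small $y$. Fix such a $y$, and hence $T$, and take $P_0=y$ in Lemma 3.2. Only $B$ remains to be chosen.

Let

$$U=\{x:\ \|x-x^\circ\|<1/B,\ y_+>y_-\}.$$

We claim that, for $0\le k\le T$,

$$x^k=x^\circ+O(1/B),\qquad D_k>0,\qquad w_{k-1}\to w_{k-1}^\circ\quad\text{as }B\to\infty,$$

uniformly in $x^0\in U$, the penalty parameters, and $\sigma$. This is clear for $k=0$. Suppose it holds for some $k<T$. For large $B$ the state is admissible, and continuity of the coefficients in (8) gives $w_k\to w_k^\circ>2$. Thus $P_k\ge2a_k\ge P_0$, and both lemmas apply. By (11), $D_{k+1}>0$ and

$$\lambda_k=(D_k+D_{k+1})/P_k=O(1/B).$$

Since $p^k=O(1)$, the claim holds for $k+1$. For large $B$, therefore, state $T$ is admissible and $q_T\in J$.

*Part 2. Short steps preserve these properties.* Suppose that state $k$ is admissible and $q_k\in J$. Put

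$$\ell_k=\lambda_kP_k=D_k+D_{k+1}.$$

Since $-P_k/2\le p_b<0$ and $p_a\le-P_k$, we have

$$a_k-2\ell_k\le a_{k+1}\le b_k\le a_k,\qquad b_{k+1}\le a_k-\ell_k. \tag{13}$$

Assume for the moment that

$$\ell_k\le2\tau a_k. \tag{14}$$

Then $a_{k+1}\ge(1-4\tau)a_k$, so $q_{k+1}=w_ka_{k+1}^2\in J$ by (12). Also $0<D_{k+1}\le2\tau a_k<a_{k+1}$, so $0<b_{k+1}\le a_{k+1}$.

During the step, $|t-1|+|s|$ increases by at most $4\lambda_k$. By (11),

$$\tfrac12B(D_{k+1}^2-D_k^2)=\tfrac12B(D_{k+1}-D_k)\lambda_kP_k\le\tfrac52\lambda_k.$$

The sum $y_++y_-$ decreases by at least $\lambda_kP_k\ge7\lambda_k$. Hence $\Psi$ decreases, and state $k+1$ is admissible.

*Part 3. The steps are short.* We prove (14) for all $k\ge T$ by induction. By Part 1 and (11), $\ell_T=O(1/B)$, so $\ell_T\le\tau a_T$ for large $B$.

Let $k>T$, and suppose that (14) holds at the indices $T,\dots,k-1$. By Part 2, the states $T,\dots,k$ are admissible and have $q\in J$. Moreover,

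$$0.99\,a_j\le a_{j+1}\le a_j\qquad(T\le j<k). \tag{15}$$

With $C=5/(0.99q_*)$, relations (11) and (12) give

$$D_{j+1}\le D_j+Ca_j/B\qquad(T\le j\le k). \tag{16}$$

Under (E), the term $D_j$ on the right of (16) can be omitted. Then $\ell_k\le3Ca_k/B$, and (14) holds for large $B$.

Under (A), suppose that $\ell_k>2\tau a_k$. Let $i$ be the last index in $[T,k)$ with $\ell_i\le\tau a_i$. For $i<j\le k-2$, (13) gives $a_{j+2}\le(1-\tau)a_j$. Consequently,

$$\sum_{j=i}^{k-1}a_j\le(1+2/\tau)a_i.$$

By (16), $\ell_{j+1}-\ell_j=D_{j+2}-D_j\le2Ca_j/B$ for $i\le j<k$. If $B\ge200C(1+2/\tau)/\tau$, summation and the choice of $i$ yield

$$\tau a_j<\ell_j\le1.01\,\tau a_i\qquad(i<j\le k). \tag{17}$$

In particular, $a_k<0.51a_i$. Let $j\le k$ be the first index after $i$ with $a_j\le0.8a_i$. By (15), $a_j\ge0.79a_i$ and $a_{i+1}\ge0.99a_i$.

At each index $l$ under consideration, $\lambda_l=\ell_la_l/(a_lP_l)$ and $a_lP_l\in J$. It follows from (17) that

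$$0.97\le\frac{q_*\lambda_{i+1}}{\tau a_i^2}\le1.03,\qquad 0.61\le\frac{q_*\lambda_j}{\tau a_i^2}\le0.82.$$

Thus $1/2<\lambda_j/\lambda_{i+1}<1$. This is impossible, since both stepsizes are powers of $2$. Hence (14) holds. None of the conditions imposed on $B$ depends on $k$.

*Part 4. The limit.* All states from $T$ onward are admissible, and $p_t\neq0$ at every iteration. The variables $y_\pm$ are positive and decreasing, and their sum falls by at least $7\lambda_k$ at each step $k\ge T$. Hence $\sum\lambda_k<\infty$. Since $|p_t|+|p_s|\le4$, the sequence $x^k$ converges, and its limit has $t\ge1-\rho\ge9/10$.

Finally, (11) and $a_kP_k\le1$ give $\ell_k\ge a_k/(3B)$. By (13), $a_{k+2}\le(1-1/(3B))a_k$. Therefore $a_k\to0$ and $w_{k-1}=q_k/a_k^2\to\infty$. □

The freedom in the choice of $h$ gives two refinements. Section 4 shows that neither can be improved.

**Corollary 3.1.** The problem in Theorem 3.1 can be chosen to have either of the following properties:

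(i) for a prescribed $\gamma<1/4$, the constraints are polynomials of degree at most four, and $S_\gamma(x)\ne\emptyset$ for every $x\in R^4$;

(ii) for a prescribed $\kappa>2$, every constraint satisfies $\kappa\nabla^2g_i(x')\succeq\nabla^2g_i(x)$ for all $x,x'$.

**Proof.** (i) The sets $S_\gamma(x)$ shrink as $\gamma$ increases, so we may assume $\gamma\ge1/6$. Choose $1<K<1/(4\gamma)$, put $\beta=(1-2\gamma)/(4\gamma)\in(\frac12,1]$, and let

$$h(z)=K(z^2/2-\beta z^3/3+\beta^2z^4/12).$$

Then $h''(z)=K(1-\beta z)^2\ge0$. The function

$$\psi(z)=h(z)+h'(z)(2-z)+\gamma h''(z)(2-z)^2$$

has derivative

$$\psi'(z)=-K\beta(1-4\gamma)\,z(1-\beta z)(2-z),$$

so its maximum is attained at $0$ or at $2$. We have $\psi(0)=4\gamma K=2K/(1+2\beta)$ and

$$(1+2\beta)\psi(2)=K\big[2+\tfrac43\beta(1-\beta)(1-2\beta)\big]\le2K.$$

Thus $\psi\le4\gamma K<1$ everywhere. In particular, $h(2)=\psi(2)<1$, and (6) holds.

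For $d=-x$, the expression in (3) is $0$ for $g_1$, at most $-\frac12$ for $g_2$, and at most $\psi(z_\pm)-1<0$ for $g_\pm$. A small decrease in the $t$-component of $d$ gives a point of $S_\gamma(x)$.

(ii) Choose $1<K<\min\{2,\kappa/2\}$, and define $h$ by $h(0)=h'(0)=0$ and

$$h''(z)=K/\kappa+(K-K/\kappa)\exp(-Nz^2).$$

As $N\to\infty$, $h(2)\to2K/\kappa<1$, so (6) holds for large $N$. The Hessian inequality follows from $K/\kappa\le h''\le K$. □

## 4. Global Convergence

The positive results rest on an inequality between successive multiplier vectors. As in Lemma 3.3 of Ref. 1, we test the subproblem at a strictly feasible direction. Here, however, we keep the contribution of each constraint to the matrix separate.

**Lemma 4.1.** Let $u\ge0$ and $H=\nabla^2f(x)+\sum_iu_i\nabla^2g_i(x)$. If $(p,u')$ is a Kuhn–Tucker pair of $Q(x,H)$, then for every $d$,

$$-\sum_iu_i'\,(g_i+\nabla g_i^Td)\le\frac14\sum_iu_i\,d^T\nabla^2g_i\,d+\frac1{4\alpha}\|\nabla f+\nabla^2f\,d\|^2, \tag{18}$$

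where all functions are evaluated at $x$.

**Proof.** By complementarity and stationarity, the left side equals

$$\sum_iu_i'\nabla g_i^T(p-d)=(\nabla f+Hp)^T(d-p).$$

For every symmetric $G\succeq0$,

$$p^TG(d-p)=\tfrac14d^TGd-(p-\tfrac12d)^TG(p-\tfrac12d)\le\tfrac14d^TGd.$$

We apply this with $G=\nabla^2g_i$. The remaining term satisfies

$$(\nabla f+\nabla^2f\,p)^T(d-p)\le(\nabla f+\nabla^2f\,d)^T(d-p)-\alpha\|d-p\|^2,$$

which is at most the last term of (18). □

**Lemma 4.2.** Let $\Omega$ be a compact set on which $S_{1/4}(x)\ne\emptyset$. There is a number $\bar u$, depending only on the problem and $\Omega$, with the following property. If the iterates eventually lie in $\Omega$ and $x^{k+1}-x^k\to0$, then $\|u^k\|_\infty\le\bar u$ for all large $k$.

**Proof.** The sets $S_{1/4}(x)$ are convex, and a member of $S_{1/4}(x)$ also belongs to $S_{1/4}(x')$ for $x'$ near $x$. A partition of unity therefore gives a continuous selection $d(x)\in S_{1/4}(x)$ on $\Omega$. Put

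$$A_i(x)=-g_i(x)-\nabla g_i(x)^Td(x),\qquad E_i(x)=\tfrac14d(x)^T\nabla^2g_i(x)d(x).$$

These functions are continuous and satisfy $A_i>E_i\ge0$. By compactness and uniform continuity, there are $A_0>0$ and $\omega\in(0,1)$ such that $A_i\ge A_0$ and

$$E_i(x')\le\omega A_i(x)$$

whenever $x,x'\in\Omega$ are sufficiently close.

Let $M$ bound the last term of (18) for $x\in\Omega$ and $d=d(x)$. Set $W_k=\sum_iA_i(x^k)u_i^k$. For large $k$, Lemma 4.1 gives

$$W_k\le\omega W_{k-1}+M.$$

Hence $\limsup W_k\le M/(1-\omega)$, and we can take $\bar u=1+M/(A_0(1-\omega))$. □

Under rule (H), we have $\theta_r(x^{k+1})\le\theta_r(x^k)+\epsilon_k$, whether or not $p^k$ is a descent direction. Since $\theta_r$ is bounded below, the values $\theta_r(x^k)$ converge. As in Ref. 1, for $r\ge1$ all iterates lie in

$$\Omega_0=\Big\{x:\ V(x)\le V(x^0)+f(x^0)-\min_{R^n}f+\sum_k\epsilon_k\Big\}.$$

This set does not depend on $r$. It is compact, because the convex function $V$ has the nonempty compact level set $X$.

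We also use Theorem 3.2 of Ref. 1, which states the following for rule (H). Suppose that the eigenvalues of all $H_k$ lie in a compact subset of $(0,\infty)$ and that $\|u^k\|_\infty\le r$ for all $k$. Then either the sequence terminates at a Kuhn–Tucker point, or each accumulation point $\bar x$ with $S_0(\bar x)\ne\emptyset$ is a Kuhn–Tucker point.

**Theorem 4.1.** Let Assumption 2.1 hold, and suppose that $S_{1/4}(x)\neq\emptyset$ for all $x\in\Omega_0$. Then there is $\bar r$ such that, for every $r\ge\bar r$ and every $u^{-1}\ge0$, the algorithm with rule (H) terminates at or converges to the solution of (1).

**Proof.** Let $\bar u$ be given by Lemma 4.2 for $\Omega_0$, and put $\bar r=\max\{1,\bar u\}$. Suppose that the sequence is infinite, and let $\tilde x^k$ minimize $\theta_r$ on the segment $x^k+[0,\delta]p^k$. The function $\theta_r$ is uniformly convex with modulus $\alpha$. Therefore,

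$$\tfrac\alpha2\|x^{k+1}-\tilde x^k\|^2\le\epsilon_k,\qquad \tfrac\alpha2\|x^k-\tilde x^k\|^2\le\theta_r(x^k)-\theta_r(x^{k+1})+\epsilon_k.$$

Both right sides tend to zero, so $x^{k+1}-x^k\to0$. By Lemma 4.2, $\|u^k\|_\infty\le r$ for large $k$. The matrices (4) are then bounded, and $H_k\succeq\alpha I$.

Han's theorem now applies to a tail of the sequence. Every accumulation point is thus the solution of (1), and the sequence converges because it is bounded. □

**Corollary 4.1.** Under Assumption 2.1, the conclusion of Theorem 4.1 holds for every starting point if

$$2\nabla^2g_i(x')\succeq\nabla^2g_i(x)\qquad\text{for all }i,x,x'.$$

In particular, it holds if the constraints are convex polynomials of degree less than four.

**Proof.** For $d=\hat x-x$, Taylor's theorem gives

$$g_i(x)+\nabla g_i(x)^Td+\tfrac14d^T\nabla^2g_i(x)d\le g_i(\hat x)<0.$$

A convex polynomial of degree less than four has a constant Hessian. □

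The nonlinear constraints in (7) have singular Hessians. The last theorem shows that some such singularity is necessary.

**Theorem 4.2.** Let Assumption 2.1 hold, and suppose that each $g_i$ either is affine or has a positive definite Hessian everywhere. Then the conclusion of Theorem 4.1 holds for every starting point.

**Proof.** The constants $c_1,C_1,C_2,C_3$ below are positive and depend only on the problem and $\Omega_0$. Fix $k$, and write $x=x^k$, $p=p^k$, and $V=V(x)$. Let $\nu$ be one plus the sum of $u_i^{k-1}$ over the nonaffine constraints. Then

$$C_1\nu I\succeq H_k\succeq c_1\nu I.$$

Let $\eta=-\max_ig_i(\hat x)$. By convexity, the vector $V(\hat x-x)/(V+\eta)$ is feasible for the subproblem. Comparison with $p$ gives

$$\nabla f(x)^Tp+\tfrac12c_1\nu\|p\|^2\le C_2V+C_2\nu V^2.$$

If $c_1\|p\|^2\ge4C_2V^2$, the last term can be absorbed on the left. Otherwise $\|p\|=O(V)$, and $V$ is bounded on $\Omega_0$. In both cases,

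$$\nabla f(x)^Tp+\tfrac14c_1\|p\|^2\le C_3V.$$

In particular, the directions are bounded.

Let $r\ge C_3+1$. By Taylor's theorem and the linearized constraints, there is $L_r$, independent of $k$, such that for $0\le\lambda\le1$,

$$\begin{aligned}
\theta_r(x+\lambda p)&\le\theta_r(x)+\lambda(\nabla f(x)^Tp-rV)+L_r\lambda^2\|p\|^2\\
&\le\theta_r(x)-\lambda V-\lambda(\tfrac14c_1-L_r\lambda)\|p\|^2.
\end{aligned}$$

Take a fixed small $\lambda\in(0,\delta]$. If the sequence is infinite, rule (H) and the convergence of $\theta_r(x^k)$ give $V(x^k)\to0$ and $p^k\to0$.

For $x\in X$, every sufficiently small positive multiple of $\hat x-x$ belongs to $S_{1/4}(x)$. Hence $S_{1/4}(x)\ne\emptyset$ on a compact neighborhood of $X$, and this neighborhood eventually contains the iterates. By Lemma 4.2, the multipliers are bounded, and so are the matrices. Passing to the limit in the Kuhn–Tucker conditions of the subproblems shows that every accumulation point solves (1). The bounded sequence $x^k$ therefore converges to the solution. □

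## 5. Conclusions

Three comments are in order.

(i) For problems satisfying Assumption 2.1, we have found three exact limits on extending Theorem 3.3 of Ref. 1 to the Newton matrices. Consistency of (3) at every point suffices for $\gamma\ge1/4$ and for no smaller constant. The Hessian of each constraint may vary by a factor of $2$ and by no larger factor. Polynomial constraints of degree less than four are covered, and those of degree four are not.

(ii) The example does not contradict Ref. 1, since its matrices are unbounded. It shows that convexity and Slater's condition do not supply the bound, and that increasing the penalty parameter does not compensate for its absence. A simple safeguard is to truncate the multipliers in (4) at a fixed level. The matrices are then bounded on $\Omega_0$, and Han's theorem applies.

(iii) Theorem 3.1 concerns the multipliers of the latest subproblem and a line search on $\theta_r$. It makes no claim about damped or least-squares multiplier estimates, trust regions, or filters. We do not know whether the same failure can occur with polynomial constraints in two or three variables.
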